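\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\Tr}{\mathcal{L}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\begin{document}

\title[Exact Estimation in Stochastic Wave Equations]{Exact State and Parameter Estimation in Partially Observed Semilinear Stochastic Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

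\begin{abstract}
A semilinear wave equation with bounded damping is considered on a closed manifold without conjugate points, for example a flat torus. The noise is additive, Gaussian and white in time, with spatial covariance $(1-\Delta)^{-\alpha}$. It acts everywhere and is not observed. The solution is either H\"older continuous or, for two-dimensional white noise, defined by Wick ordering of a polynomial. One path is observed without error on an arbitrarily small open set during a finite time interval.

If the dimension is at least two and the nonlinearity is known, analytic and not affine, then this record determines the solution and the noise on the whole manifold, except in two time layers of fixed width at the ends of the interval. In dimension one, or for an affine nonlinearity, no nontrivial linear functional of the hidden part of the solution is determined. For an unknown polynomial of degree $p\geq3$ with smooth variable coefficients, nowhere vanishing leading coefficient and no term of degree $p-1$, the solution and the coefficients of all positive powers are recovered together, again in dimension at least two.
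\end{abstract}

\maketitle

\section{Introduction}

Consider two equations driven by space-time white noise on the two-dimensional torus:
$$
u_{tt}-\Delta u+u=\dot W
\qquad\text{and}\qquad
u_{tt}-\Delta u+u+u^3=\dot W,
$$
where the cube is Wick-ordered. Suppose that one path of the solution is recorded on a small disk. For the first equation, the solution outside the disk cannot be computed from the record. Indeed, adding a smooth bump away from the disk leaves the record unchanged and replaces the law of $u$ with an equivalent one. The same answer seems natural for the second equation, because independent noise enters at every hidden point. We show that the answer is the opposite. The record determines the solution, and even the white noise, on the entire torus.

The explanation starts from a theorem of Liu and Lototsky \cite{LL} on diagonalizable equations
$$
u_{tt}+(\mathcal A_0+\theta\mathcal A_1)u=\mathcal Bu_t+\dot W
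$$
with elliptic operators in dimension $d$. The spectral maximum likelihood estimator of $\theta$ on a fixed time interval is consistent exactly when
\begin{equation}\label{order}
2\,\mathrm{order}(\mathcal A_1)\geq \mathrm{order}(\mathcal A_0+\theta\mathcal A_1)+\mathrm{order}(\mathcal B)-d .
\end{equation}
For a potential in the wave equation with bounded damping, \eqref{order} reads $d\geq2$. If the equation contains a nonlinear term $F(u)$, then its short waves travel through the potential $F'(u)$. Thus the hidden solution itself plays the part of a parameter, and for $d\geq2$ one can hope to estimate it without error.

In this paper we study the equation
\begin{equation}\label{eq}
Pu+F(u)=\dot W,\qquad P=\partial_t^2+\beta(x)\partial_t-\Delta+m(x),
\end{equation}
on a smooth closed connected Riemannian manifold $M$ of dimension $d$. The real functions $\beta$ and $m$ are smooth and known, and $F$ may also depend on $(t,x)$. The linear part need not be diagonalizable. Our goals are
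\begin{itemize}
\item to construct estimators of the unobserved part of $u$, and of the coefficients of $F$, from one path observed on an open set;
\item to find out for which dimensions and nonlinearities exact recovery is possible.
\end{itemize}

The standing assumptions, made precise in Section \ref{sec:eq}, are as follows.
\begin{itemize}
\item The noise is Gaussian and white in time, with spatial covariance $(1-\Delta)^{-\alpha}$, $\alpha\geq0$.
\item Either $\alpha>d/2-1$ and $u$ is H\"older continuous in $x$ (the {\tt regular case}), or $d=2$, $\alpha=0$ and $F$ is a Wick-ordered polynomial (the {\tt singular case}). In both cases $u$ is a Gaussian solution of the linear equation plus a smoother term.
\item If the solution can blow up, all conclusions refer to the event that it survives past time $T$.
\end{itemize}

The main result takes its simplest form when $M$ has no conjugate points. This includes flat tori and all closed manifolds of nonpositive curvature.

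\begin{theorem}\label{th:main}
Let $M$ have no conjugate points and let $U\subset M$ be open and nonempty. There is a number $T_0$, depending only on $M$ and $U$, with the following properties. Let $T>2T_0$, and let one path of a solution of \eqref{eq} be observed on $(0,T)\times U$.
\begin{enumerate}
\item Let $d\geq2$ and let $F=F(u)$ be known, real analytic and not affine. Then the restrictions of $u$ and $\dot W$ to $(T_0,T-T_0)\times M$ are almost surely equal to measurable functions of the observations.
\item Let $d\geq2$ and $F=\sum_{j=0}^p\theta_j(t,x)u^j$, where $p\geq3$ is known, the smooth functions $\theta_j$ are unknown, $\theta_p$ has no zeros and $\theta_{p-1}=0$. Then the same is true of $u$ and $\theta_1,\dots,\theta_p$, with measurable functions that do not depend on $F$.
\item Let $d=1$, or let $F=F(u)$ be affine. If a test function $f$ is not supported in $(0,T)\times\overline U$, then every estimator of $\iint uf\,dx\,dt$ is exactly correct with probability zero.
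\end{enumerate}
\end{theorem}

Part (1) covers the hyperbolic $\Phi^4_2$ model, that is, the canonical stochastic quantization equation constructed in \cite{GKO,GKOT,ORT}. On an arbitrary closed manifold, recovery holds along every light ray without conjugate points that begins and ends in the observed set (Theorem \ref{th:state}). Damping of positive order destroys recovery whenever it makes \eqref{order} fail for a potential (Theorem \ref{th:neg}).

Condition \eqref{order} is the hyperbolic counterpart of the order condition of Huebner and Rozovskii \cite{HR}. The statistical theory of linear hyperbolic equations has since been extended to local measurements by Ziebell \cite{Z} and by Tiepner and Ziebell \cite{TZ}, and to discrete observations in \cite{TTZ}. There the unknown coefficient is either constant or estimated at an observed location. The closest earlier result on hidden quantities is due to Helin, Lassas, Oksanen and Saksala \cite{HLOS}. They show that one path of a linear wave driven by white noise, observed on an open set for infinite time, determines a non-trapping metric. In all these works the unknown is deterministic. Here the time is finite and the unknown includes the random field itself. The unique continuation theorems of Liao and L\"u \cite{LiaoLu} address a different question, the vanishing of solutions of linear equations driven by one scalar Brownian motion. The property that a random object is determined by its restriction to a subset is known as maximal rigidity; see \cite{LR} for other mechanisms that produce it.

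Several ideas in the proof have earlier sources. Correlating two records of a noisy wave is the principle of passive imaging \cite{CdV,HLOS}. Averaging over frequencies in place of realizations was used by Lassas, P\"aiv\"arinta and Saksman \cite{LPS}. The passage from geometric optics to light ray integrals of a potential is classical \cite{St}. That a nonlinearity can help in an inverse problem was shown, for active measurements, by Kurylev, Lassas and Uhlmann \cite{KLU}; see \cite{LiLin,LLL} for unknown sources. The new step here is to correlate twice. The first correlation gives the ray integrals of the random field $F'(u)$ exactly. These integrals still contain short waves, and a second correlation extracts $F''(u)$ from them point by point.

Throughout, $Q=(0,T)\times M$, and $\|\cdot\|_r$ is the norm in the Sobolev space $H^r=H^r(M)$. The brackets
$$
(f,g)=\int_Mfg\,dx,\qquad \la f,g\ra=\int_Qfg\,dx\,dt
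$$
are bilinear, also for complex functions, and $P^*$ is the transpose of $P$. We always write $N=2^n$. For non-negative random variables $X_n$, the notation
$$
X_n\preceq N^a
$$
means that, almost surely, $X_n=O(N^{a+\ve})$ for every $\ve>0$. By the Borel--Cantelli lemma, this holds if $\E X_n^2\leq Cn^CN^{2a}$.

\section{Semilinear Stochastic Wave Equations}\label{sec:eq}

We fix a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\geq0},\Prob)$ satisfying the usual conditions, and the following objects:
\begin{enumerate}
\item the operator $\Cv=(1-\Delta)^{-\alpha}$ and the number
$$
s=\alpha+1-d/2,
$$
so that $s>0$ in the regular case and $s=0$ in the singular case;
\item the process $W$, obtained by applying $\Cv^{1/2}$ to a cylindrical Brownian motion on $L_2(M)$;
\item the operator $\G$ that maps $g$ to the solution of $Pw=g$ with zero initial data;
\item a solution $\Psi$ of $P\Psi=\dot W$ with $\mathcal F_0$-measurable, centered, jointly Gaussian initial data, possibly zero, such that
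$$
\E|(\Psi(0),f)|^2\leq C\|f\|_{-1-\alpha}^2,\qquad \E|(\Psi_t(0),f)|^2\leq C\|f\|_{-\alpha}^2 .
$$
\end{enumerate}

For every real $r$ and $t\leq T$ we have the energy estimate
\begin{equation}\label{energy}
\|w(t)\|_{r+1}+\|w_t(t)\|_r\leq C\Big(\|w(0)\|_{r+1}+\|w_t(0)\|_r+\int_0^t\|Pw\|_r\,dt'\Big).
\end{equation}
By duality and the It\^o isometry,
\begin{equation}\label{Psi}
\E|(\Psi(t),f)|^2\leq C\|f\|^2_{-d/2-s},\qquad t\leq T.
\end{equation}
The embedding $H^{1+\alpha}\subset H^{s-\ve}$ is Hilbert--Schmidt, so $\Psi$ has continuous paths in $H^{s-\ve}$ for every $\ve>0$.

A {\tt nonlinearity} is a smooth real function $G(t,x,u)$, required to be a polynomial in $u$ in the singular case. Primes and superscripts $(j)$ denote derivatives in $u$, and the arguments $t,x$ are omitted.

In the singular case, let the subscript $\ve$ denote mollification in $x$, performed in charts with a compactly supported kernel of width $\ve$. By \eqref{Psi},
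$$
\E|(\Psi_\ve(t)-\Psi(t),f)|^2\leq C\ve^{2\sigma}\|f\|^2_{-1+\sigma},\qquad 0<\sigma<1 .
$$
Lemma \ref{lem:wick} and multilinearity show that the Wick powers $\wick{\Psi_\ve^j}$ converge at a polynomial rate in $L_2(\Omega\times(0,T);H^{-\sigma})$ for every $\sigma>0$. The limits $\wick{\Psi^j}$ do not depend on the mollifier. As in \cite{DPD,GKO}, for $u=\Psi+v$ we put
\begin{equation}\label{wickG}
G(u)=\sum_{j\geq0}\frac1{j!}\,G^{(j)}(v)\,\wick{\Psi^j}.
\end{equation}

\begin{definition}\label{def:sol}
A {\tt solution} of \eqref{eq} is an adapted process $u=\Psi+v$, defined before a stopping time $\tau>0$, such that $v+\G F(u)$ is an $\mathcal F_0$-measurable solution of the homogeneous linear equation, and
\begin{enumerate}
\item in the regular case, for some $\delta\in(0,1)$, $u$ is continuous on $[0,\tau)$ with values in $C^\delta(M)$, and $v$ with values in $H^{s+\delta}$;
\item in the singular case, $v$ is continuous on $[0,\tau)$ with values in $H^r$ for every $r<1$.
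\end{enumerate}
\end{definition}

In statements about $u$, ``almost surely'' will mean almost surely on $\{\tau>T\}$.

These are the usual solution classes. In the regular case with $\alpha>d-2$, a contraction argument for $v$ in $H^r$, $\max(s,d/2)<r<s+1$, gives a local solution for every nonlinearity. In the singular case, local solutions are constructed in \cite{GKO,ORT}. The cubic equation of the Introduction, with smooth initial data, has $\tau=\infty$ \cite[Theorem 1.2]{GKOT}. The same is true of
\begin{equation}\label{Phi}
u_{tt}+u_t+(1-\Delta)u+u^p=\sqrt2\,\dot W,\qquad p\geq3\ \text{odd},
\end{equation}
on a closed surface, started from its Gibbs measure \cite[Theorem 1.4]{ORT}. Our results apply to \eqref{Phi}: the factor $\sqrt2$ is removed by scaling $u$, and the Gibbs measure is equivalent to a Gaussian initial law of the kind allowed above.

We will use Moser's inequality (see \cite[Chapter 13]{Tay}):
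\begin{equation}\label{moser}
\|G(w)\|_r\leq C(\|w\|_{L_\infty})(1+\|w\|_r),\qquad r\geq0 .
\end{equation}
For every nonlinearity $G$, almost surely,
\begin{equation}\label{Greg}
G(u)\in L_2((0,T);H^{s-\ve})\quad\text{for all }\ve>0 .
\end{equation}
In the regular case this follows from \eqref{moser}. In the singular case it follows from the two-dimensional product rule $H^r\cdot H^{r'}\subset H^{r+r'-1}$, valid for $r,r'<1$ and $r+r'>0$. The same rule shows that $G^{(j)}(v)\in C([0,T];H^r)$ for all $r<1$.

Moreover, $G(u)$ is a local function of $u$. In the singular case, the binomial formula for Hermite polynomials shows that the power $u^j$ defined by \eqref{wickG} is the almost sure limit, along dyadic $\ve$, of the $j$th Hermite polynomial of $u_\ve$ with variance parameter $\E\Psi_\ve^2$.

\begin{definition}\label{def:rec}
Let $O\subset Q$ be open. A random variable is {\tt recoverable from $O$} if it is almost surely equal to
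$$
\Theta\big(\la u,f_1\ra,\la u,f_2\ra,\dots\big),
$$
where $f_j\in C_c^\infty(O)$ and $\Theta$ is a Borel function. The choice of $f_j$ and $\Theta$ may depend on $M$, $P$, $\alpha$ and the law of $\Psi$, and on $F$ only if $F$ is declared known. A random distribution $H$ is {\tt recoverable on} an open set $D$ if $\la H,f\ra$ is recoverable for every $f\in C_c^\infty(D)$.
\end{definition}

Borel functions and almost sure limits of sequences of recoverable variables are recoverable. Since $C_c^\infty(D)$ is separable, a distribution recoverable on $D$ is determined there as a whole outside a single null set. By partitions of unity, recoverability on $D$ is a local property. It is also transitive: if $u$ is recoverable on $D$ from $O$, then everything recoverable from $D$ is recoverable from $O$.

\begin{definition}
A {\tt ray} is a curve $t\mapsto(t,\gamma(t))$ in $Q$, defined on a compact interval, where $\gamma$ is a unit speed geodesic containing no pair of conjugate points. For an open set $O\subset Q$, let $\Lambda(O)$ be the union of all rays with both ends in $O$. The {\tt hull} of $O$ is $\widehat O=\bigcup_{j\geq1}\Lambda^j(O)$.
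\end{definition}

Short geodesics have no conjugate points, and the absence of conjugate points survives small extensions and perturbations. Hence $\Lambda(O)$ is open and contains $O$, and each of its points is an interior point of a ray with both ends in $O$.

\begin{proposition}\label{prop:hull}
Let $M$ have no conjugate points and let $U\subset M$ be open and nonempty. There is $T_0$ such that, for every $T>2T_0$, the hull of $O=(0,T)\times U$ contains $(T_0,T-T_0)\times M$.
\end{proposition}

\begin{proof}
For open $V\subset M$, let $V^\ell$ be the union of the geodesic segments of length less than $\ell$ with both ends in $V$. This set is open and increases with $\ell$.

We claim that $U^\infty=\bigcup_\ell U^\ell$ is dense. Given a nonempty open set $V$, there are $\ell>0$ and a nonempty open set of unit vectors over $U$ whose geodesics are in $V$ at time $\ell$. By the Poincar\'e recurrence theorem, one of these geodesics later returns to $U$. So $U^\infty$ meets $V$.

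Fix $x\in M$. The vectors $\xi$ with $\exp_x\xi\in U^\infty$ form an open dense subset of a small ball in $T_xM$. Therefore both points $\exp_x(\pm\xi)$ are in $U^\infty$ for some $\xi\neq0$, and $x\in(U^\ell)^\ell$ for large $\ell$. By compactness, $(U^\ell)^\ell=M$ for one value of $\ell$. Then $\Lambda(O)\supset(\ell,T-\ell)\times U^\ell$ and $\Lambda^2(O)\supset(2\ell,T-2\ell)\times M$.
\end{proof}

\section{Construction of Estimators}\label{sec:con}

In Sections \ref{sec:con}--\ref{sec:rec} we assume that $d\geq2$, while $M$ is an arbitrary closed connected manifold. Fix an open set $O\subset Q$, a ray $(t,\gamma(t))$, $t\in I=[t_0,t_4]$, with both ends in $O$, and a time $t^\circ\in(t_0,t_4)$. The aim is to reconstruct $u$ near $(t^\circ,\gamma(t^\circ))$.

We first need a substitute for the plane wave phase $x\cdot\xi-t|\xi|$. Fix orthogonal unit vectors $\omega_0,\nu\in\R^d$.

\begin{lemma}\label{lem:phase}
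There are a neighborhood $\Nb\subset Q$ of the ray, an open convex cone $\Gamma\subset\R^d\setminus\{0\}$ containing $\omega_0$, and a smooth real function $\varphi_\xi(t,x)$ on $\Nb\times\Gamma$, homogeneous of degree one in $\xi$, such that
\begin{equation}\label{eik}
\begin{gathered}
-\partial_t\varphi_\xi=|\nabla\varphi_\xi|=|\xi|,\qquad \nabla\varphi_{\omega_0}(t,\gamma(t))=\dot\gamma(t),\\
|\nabla\varphi_\xi-\nabla\varphi_{\xi'}|\geq c|\xi-\xi'|\quad\text{for some }c>0 .
\end{gathered}
\end{equation}
Each derivative of $\varphi$ is bounded on $\Nb\times\{\xi\in\Gamma:|\xi|=1\}$.
\end{lemma}

\begin{proof}
Extend $\gamma$ to a time $t_*<t_0$ without creating conjugate points. For $(t,x)$ near the ray and $x'$ near $\gamma(t_*)$, the implicit function theorem gives a unique geodesic from $x'$ to $x$ close to $\gamma|_{[t_*,t]}$. Its length $\ell(t,x,x')$ is smooth and locally independent of $t$. By the Gauss lemma, $\nabla\ell$ is its terminal unit velocity, so that
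\begin{equation}\label{exp}
x'=\exp_x(-\ell\,\nabla\ell).
\end{equation}
Let $\omega\mapsto x'(\omega)$ map a neighborhood of $\omega_0$ in the unit sphere diffeomorphically onto a hypersurface orthogonal to $\gamma$ at $x'(\omega_0)=\gamma(t_*)$. Put
$$
\varphi_\xi(t,x)=|\xi|\big(\ell(t,x,x'(\xi/|\xi|))-t\big).
$$
The equalities in \eqref{eik} hold. Suppose that, at a point of the ray, the derivative of $\nabla\ell$ in some direction tangent to the sphere at $\omega_0$ were zero. By \eqref{exp}, the corresponding derivative of $x'(\omega)$ would be parallel to $\dot\gamma(t_*)$, which is false. Thus $\omega\mapsto\nabla\ell$ is a local diffeomorphism between unit spheres, and $\partial_\xi\nabla\varphi$ is invertible on the ray at $\xi=\omega_0$. This matrix is homogeneous of degree zero in $\xi$, so it is nearly constant in a narrow cone. Shrinking $\Nb$ and $\Gamma$ gives the remaining assertions.
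\end{proof}

Define
$$
\mathcal X_\xi=\partial_t+|\xi|^{-1}\nabla\varphi_\xi\cdot\nabla,\qquad
y_\xi=\partial_\xi\varphi_\xi,\qquad
\vartheta=-\tfrac12(\nu\cdot\partial_\xi)^2\varphi_\xi\big|_{\xi=\omega_0}.
$$
For the plane wave phase, $y_\xi=x-t\xi/|\xi|$ and $\vartheta=t/2$. Differentiating $\partial_t\varphi_\xi+|\nabla\varphi_\xi|=0$ once and twice in $\xi$, and using $|\nabla\varphi_\xi|=|\xi|$, we get
\begin{equation}\label{coords}
\mathcal X_\xi y_\xi=0,\qquad \mathcal X_{\omega_0}\vartheta=\tfrac12|\nabla(\nu\cdot y_{\omega_0})|^2>0 .
\end{equation}
After subtracting a linear function of $\xi$ from $\varphi$, we have $y_{\omega_0}=0$ on the ray.

Choose times
$$
t_0<t_1<t_2<t^\circ<t_3<t_4
$$
so that the ray lies in $O$ for $t\leq t_2$ and for $t\geq t_3$. Shrink $\Nb$ and $\Gamma$, and choose a small open ball $B\subset\R^d$ centered at $0$, so that for every $\xi\in\Gamma$:
\begin{itemize}
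\item $(t,y_\xi)$ are coordinates on $\Nb$ whose range contains $I\times\overline B$;
\item the parts $t\leq t_2$ and $t\geq t_3$ of the {\tt tube} $\{t\in I,\ y_\xi\in B\}$ lie in $O$.
\end{itemize}
Let $B'$ be a smaller concentric ball, and put
\begin{equation}\label{D}
D=\{t_2<t<t_3,\ y_{\omega_0}\in B'\}.
\end{equation}
This is a connected neighborhood of $(t^\circ,\gamma(t^\circ))$ that meets $O$.

Let $\Tr^\pm_\xi=\mathcal X_\xi+\frac12(|\xi|^{-1}\Delta\varphi_\xi\pm\beta)$. By \eqref{eik},
\begin{equation}\label{WKB}
\begin{split}
P(e^{-i\varphi_\xi}a)&=e^{-i\varphi_\xi}\big(Pa+2i|\xi|\Tr_\xi^+a\big),\\
P^*(e^{i\varphi_\xi}a)&=e^{i\varphi_\xi}\big(P^*a-2i|\xi|\Tr_\xi^-a\big).
\end{split}
\end{equation}
Let $A_\xi^\pm>0$ solve $\Tr_\xi^\pm A_\xi^\pm=0$ in the tube, with $A_\xi^\pm=1$ at $t=t_0$. Take a real $\psi\in C_c^\infty(B)$ equal to $1$ on $B'$, and put
$$
\kappa_\xi=A_\xi^+\psi(y_\xi).
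$$
The objects $\mathcal X_\xi$, $y_\xi$, $\Tr_\xi^\pm$, $A_\xi^\pm$, $\kappa_\xi$ depend on $\xi$ only through $\xi/|\xi|$, and do so smoothly.

Let $h(t)$ be smooth, increasing from $0$ to $1$, with $h'$ supported in $(t_0,t_1)$. For $k\in\Gamma\cap\Z^d$ define the {\tt reference amplitudes}
\begin{equation}\label{zk}
z_k=\la u,P^*\eta_k\ra,\qquad \eta_k=2i|k|^{2\alpha+1}h'\kappa_ke^{-i\varphi_k}.
\end{equation}
Since $\eta_k\in C_c^\infty(O)$, they are computed from the observations, with no knowledge of $F$. By \eqref{eq},
\begin{equation}\label{split}
z_k=\zeta_k-\rho_k,\qquad \zeta_k=\la\dot W,\eta_k\ra,\qquad \rho_k=\la F(u),\eta_k\ra .
\end{equation}

For a unit vector $\omega\in\Gamma$, let
$$
K_n=K_n(\omega)=\{k\in\Z^d:\ |k-N\omega|\leq \tfrac14Nn^{-1/4}\}.
$$
These sets are disjoint. For $n\geq n_0$, with $n_0$ large, they lie in $\Gamma$ and
\begin{equation}\label{Kn}
c\,n^{-d/4}N^d\leq|K_n|\leq C\,n^{-d/4}N^d .
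\end{equation}
The value of $n_0$ affects none of the limits below, and we increase it when convenient.

\begin{definition}
A family of non-random smooth functions $a_k$, $k\in\bigcup_{n\geq n_0}K_n(\omega)$, is {\tt admissible with limit $a$} if the supports lie in one compact subset of $\Nb\cap\{t_1<t<t_4\}$ and $a_k\to a$ in $C^\infty$ as $|k|\to\infty$. For such a family and a distribution $H$, put
\begin{equation}\label{Sn}
S_n(H)=\frac1{|K_n|}\sum_{k\in K_n}z_k\,\la H,a_ke^{i\varphi_k}\ra .
\end{equation}
\end{definition}

All our estimators are built from the correlations \eqref{Sn}. The normalization in \eqref{zk} is explained by the next lemma.

\begin{lemma}\label{lem:cov}
For $t\in[t_1,t_4]$ and every real $r$,
$$
\E[\zeta_k\Psi(t)]=\kappa_ke^{-i\varphi_k}+e_k,\qquad \|e_k(t)\|_r\leq C_r|k|^{r-1}.
$$
\end{lemma}

\begin{proof}
The left side equals $\G\Cv\eta_k$. Put $f_k=h'\kappa_ke^{-i\varphi_k}$ and $e_k=\G\Cv\eta_k-h\kappa_ke^{-i\varphi_k}$. Then $e_k$ vanishes near $t=t_0$ and, by \eqref{WKB},
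$$
Pe_k=2i|k|\big(|k|^{2\alpha}\Cv-1\big)f_k-e^{-i\varphi_k}P(h\kappa_k).
$$
By Lemma \ref{lem:orth}, the last term has $H^r$ norm at most $C|k|^r$. By the same lemma and \eqref{eik}, the function $g_k=(1-\Delta-|k|^2)f_k$ satisfies $\|g_k\|_r\leq C_r|k|^{r+1}$ for all $r$. The inequality $|\mu^{-\alpha}-1|\leq C|\mu-1|(1+\mu^{-\alpha})$, $\mu>0$, and the spectral theorem give
$$
\big\|\big(|k|^{2\alpha}\Cv-1\big)f_k\big\|_r\leq C|k|^{-2}\big(\|g_k\|_r+|k|^{2\alpha}\|g_k\|_{r-2\alpha}\big)\leq C|k|^{r-1}.
$$
Thus $\|Pe_k\|_r\leq C|k|^r$ for all $r$, and \eqref{energy} finishes the proof.
\end{proof}

\section{Analysis of Estimators: Almost Sure Limits}\label{sec:lim}

\begin{theorem}\label{th:lim}
Let $d\geq2$, let $\omega\in\Gamma$ be a unit vector, and let $(a_k)$ be admissible with limit $a$. For every nonlinearity $G$, almost surely,
\begin{align}
\lim_{n\to\infty}S_n(G(u))&=\la G'(u),\kappa_\omega a\ra,\label{lim1}\\
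\lim_{J\to\infty}\frac1J\sum_{n=n_0}^JS_n(\dot W)&=0.\label{lim2}
\end{align}
\end{theorem}

In words, correlation with the reference amplitudes differentiates the nonlinearity and removes the noise. Up to a power of $n$, the size of $S_n(\dot W)$ is $N^{1-d/2}$. This is where \eqref{order} enters. The average over $n$ is needed only in the borderline dimension $d=2$.

\begin{proof}[Proof of Theorem \ref{th:lim}]
Write $S_n(H)=\la H,Y_n-R_n\ra$, where
$$
Y_n=\frac1{|K_n|}\sum_{k\in K_n}\zeta_ka_ke^{i\varphi_k},\qquad
R_n=\frac1{|K_n|}\sum_{k\in K_n}\rho_ka_ke^{i\varphi_k}.
$$
We use repeatedly that $2\alpha+2=2s+d$.

\smallskip
\emph{Step 1: bounds for $Y_n$ and $R_n$.}
By the It\^o isometry and \eqref{synth}, for all complex numbers $c_k$,
\begin{equation}\label{zeta}
\E\Big|\sum_{k\in K_n}c_k\zeta_k\Big|^2=\int\Big\|\sum_{k\in K_n}c_k\eta_k\Big\|_{-\alpha}^2dt\leq CN^{2s+d}\sum_{k\in K_n}|c_k|^2 .
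\end{equation}
This bound, together with \eqref{anal} and \eqref{Greg}, gives
\begin{equation}\label{l2}
\Big(\sum_{k\in K_n}|\zeta_k|^2\Big)^{1/2}\preceq N^{s+d},\qquad
\Big(\sum_{k\in K_n}|\rho_k|^2\Big)^{1/2}\preceq N^{2\alpha+1-s}=N^{s+d-1}.
\end{equation}
By \eqref{synth} and \eqref{Kn}, for every real $r$,
\begin{equation}\label{YR}
\sup_t\|Y_n(t)\|_r\preceq N^{r+s},\qquad \sup_t\|R_n(t)\|_r\preceq N^{r+s-1}.
\end{equation}
Taking $r=\frac12-s$ and using \eqref{Greg}, we obtain $\la G(u),R_n\ra\to0$. So \eqref{lim1} is a statement about $\la G(u),Y_n\ra$. Also, \eqref{zeta} and \eqref{anal} imply, for $\sigma>0$,
\begin{equation}\label{Ycov}
\E|(Y_n(t),f)|^2\leq Cn^{d/2}N^{2s-2\sigma}\|f\|^2_{-d/2+\sigma}.
\end{equation}

Put $m_n=\E[\Psi Y_n]$. By Lemma \ref{lem:cov},
$$
m_n=\frac1{|K_n|}\sum_{k\in K_n}\big(\kappa_ka_k+a_ke^{i\varphi_k}e_k\big).
$$
The function $a_ke^{i\varphi_k}e_k$ is $O(N^{-1})$ in $H^0$ and $O(1)$ in $H^1$, hence $O(N^{-1/2})$ in $H^{1/2}$. Since $k/|k|\to\omega$,
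\begin{equation}\label{mean}
\lim_{n\to\infty}\sup_t\|m_n-\kappa_\omega a\|_{1/2}=0 .
\end{equation}

\smallskip
\emph{Step 2: proof of \eqref{lim1} in the singular case.}
The product formula for Wick powers, applied to $\Psi_\ve$ and followed by the limit $\ve\to0$, gives
$$
\wick{\Psi^j}\,Y_n=\wick{\Psi^jY_n}+j\,m_n\,\wick{\Psi^{j-1}}.
$$
Substituting into \eqref{wickG}, we find
\begin{equation}\label{OPE}
\la G(u),Y_n\ra=\la G'(u),m_n\ra+\sum_{j\geq0}\frac1{j!}\big\la G^{(j)}(v),\wick{\Psi^jY_n}\big\ra .
\end{equation}
The first term converges to $\la G'(u),\kappa_\omega a\ra$ by \eqref{mean} and \eqref{Greg}. Apply Lemma \ref{lem:wick} with exponent $1/4$ for $Y_n$ and exponent $1/(8j)$ for each of the $j$ factors $\Psi$. By \eqref{Psi} and \eqref{Ycov},
$$
\E\int_0^T\big\|\wick{\Psi^jY_n}\big\|_{-1/2}^2\,dt\leq CnN^{-1/2}.
$$
The right side is summable in $n$, and $G^{(j)}(v)\in C([0,T];H^{1/2})$. Hence the finite sum in \eqref{OPE} tends to zero almost surely.

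\smallskip
\emph{Step 3: proof of \eqref{lim1} in the regular case.}
Let $\ve_0=\delta/(8s+8)$ and $N_1=N^{1-\ve_0}$. Using a partition of unity and, in each chart, a smooth even Fourier cutoff equal to $1$ for $|\xi|\leq N_1$ and to $0$ for $|\xi|\geq2N_1$, construct the standard smoothing operators $\Pi=\Pi_n$. For real $r$ and $r'\geq0$ they satisfy
\begin{equation}\label{Pi}
\begin{aligned}
\|\Pi f\|_{L_\infty}&\leq C\|f\|_{L_\infty},& \|f-\Pi f\|_{L_\infty}&\leq CN_1^{-\delta}\|f\|_{C^\delta},\\
\|\Pi f\|_{r+r'}&\leq CN_1^{r'}\|f\|_r,& \|f-\Pi f\|_{r-r'}&\leq CN_1^{-r'}\|f\|_r .
\end{aligned}
\end{equation}
Put $\Phi=\Psi-\Pi\Psi$. By Taylor's formula,
$$
G(u)=G(\Pi u)+G'(u)\Phi+w,\qquad |w|\leq C\big(|v-\Pi v|+|u-\Pi u|^2\big),
$$
where $C$ is random but independent of $n$.

By \eqref{Pi} and Definition \ref{def:sol}, $\sup_t\|w\|_0\preceq N_1^{-s-\delta}$. With \eqref{YR}, this gives
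$$
|\la w,Y_n\ra|\preceq N^{-\delta+\ve_0(s+\delta)}\leq N^{-7\delta/8}.
$$
By \eqref{moser} and \eqref{Pi}, $\sup_t\|G(\Pi u)\|_{s+1}\preceq N_1$. Using \eqref{YR} with $r=-s-1$, we get
$$
|\la G(\Pi u),Y_n\ra|\preceq N^{-\ve_0}.
$$

It remains to consider
$$
\la G'(u)\Phi,Y_n\ra=\la G'(u),\wick{\Phi Y_n}\ra+\la G'(u),\E[\Phi Y_n]\ra .
$$
By \eqref{Psi} and the dual form of \eqref{Pi}, $\E|(\Phi(t),f)|^2\leq CN_1^{-2s}\|f\|_{-d/2}^2$. Lemma \ref{lem:wick}, with exponents $\delta/8$ for $\Phi$ and $\delta/4$ for $Y_n$, yields
$$
\E\int_0^T\big\|\wick{\Phi Y_n}\big\|^2_{-\delta/2}\,dt\leq Cn^{d/2}N^{2s\ve_0-\delta/2}\leq Cn^{d/2}N^{-\delta/4}.
$$
Since $G'(u)$ is bounded in $C^\delta\subset H^{\delta/2}$, the first term tends to zero almost surely. Next, Lemmas \ref{lem:cov} and \ref{lem:orth} give $\|\E[\zeta_k\Psi(t)]\|_{-1}\leq C/N$ for $k\in K_n$ and $t\in[t_1,t_4]$. Therefore
$$
\|m_n-\E[\Phi Y_n]\|_0\leq C\max_{k\in K_n}\|\Pi\,\E[\zeta_k\Psi]\|_0\leq CN_1/N .
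$$
Together with \eqref{mean}, this proves \eqref{lim1}.

\smallskip
\emph{Step 4: proof of \eqref{lim2}.}
Set $z_k=0$ on $\{\tau\leq t_1\}$. Then $z_k$ is $\mathcal F_{t_1}$-measurable, while $a_k$ vanishes for $t\leq t_1$. So $\Xi_J=\sum_{n=n_0}^JS_n(\dot W)$ is centered Gaussian conditionally on $\mathcal F_{t_1}$. The sets $K_n$ are disjoint, so \eqref{synth} with $r=-\alpha$ gives
$$
\E\big(|\Xi_J|^2\,\big|\,\mathcal F_{t_1}\big)\leq CV_J,\qquad
V_J=\sum_{n=n_0}^J\frac{N^{-2\alpha}}{|K_n|^2}\sum_{k\in K_n}|z_k|^2 .
$$
Use $|z_k|^2\leq2|\zeta_k|^2+2|\rho_k|^2$. By \eqref{l2}, the contribution of the $\rho_k$ to the $n$th term is $\preceq N^{-d}$. By \eqref{zeta}, the contribution $X_n$ of the $\zeta_k$ satisfies
$$
\E X_n\leq CN^2/|K_n|\leq Cn^{d/4}N^{2-d}\leq Cn^{1/2},
$$
because $d\geq2$. Hence $\sum_nn^{-7/4}X_n<\infty$ and $V_J=O(J^{7/4})$ almost surely. For every $\ve>0$ the bounds
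$$
\Prob\big(|\Xi_J|>\ve J\,\big|\,\mathcal F_{t_1}\big)\leq4\exp(-c\,\ve^2J^2/V_J)
$$
are then summable in $J$. The Borel--Cantelli lemma, applied conditionally on $\mathcal F_{t_1}$, proves \eqref{lim2}.
\end{proof}

\begin{corollary}\label{cor:flux}
Under the assumptions of Theorem \ref{th:lim}, almost surely,
\begin{equation}\label{flux}
\begin{split}
\la F'(u),\kappa_\omega a\ra={}&\lim_{J\to\infty}\frac1J\sum_{n=n_0}^J\frac{2i}{|K_n|}\sum_{k\in K_n}|k|\,z_k\la u,e^{i\varphi_k}\Tr_k^-a_k\ra\\
&-\la\kappa_\omega,P^*a\ra .
\end{split}
\end{equation}
In particular, the left side is recoverable if the variables $\la u,e^{i\varphi_k}\Tr_k^-a_k\ra$ are.
\end{corollary}

\begin{proof}
By \eqref{eq} and \eqref{WKB},
$$
2i|k|\la u,e^{i\varphi_k}\Tr_k^-a_k\ra=\la u,e^{i\varphi_k}P^*a_k\ra+\la F(u)-\dot W,a_ke^{i\varphi_k}\ra .
$$
Multiply by $z_k$ and average. To the first term apply \eqref{lim1} with $G(u)=u$ and the admissible family $(P^*a_k)$. To the second apply \eqref{lim1} with $G=F$, and \eqref{lim2}.
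\end{proof}

\section{Analysis of Estimators: Exact Recovery}\label{sec:rec}

The first result of this section needs no information about $F$.

\begin{theorem}\label{th:jets}
Let $d\geq2$, let $O\subset Q$ be open, and let $F$ be an unknown nonlinearity. Then $F'(u)$ is recoverable from $O$ on $O$, and $F^{(j)}(u)$ is recoverable from $O$ on $\Lambda(O)$ for every $j\geq2$.
\end{theorem}

The idea is easiest to see on the flat torus. Formula \eqref{flux} gives the integrals of $F'(u)$ along a narrow pencil of rays. The difficulty is to resolve the position along a ray. For $\lambda\geq0$ and large $|k|$ there is a unit vector $\omega$ close to $k/|k|$ with $k\cdot\omega=|k|-\lambda$, and then
$$
e^{i\lambda t}e^{i(k\cdot x-|k|t)}=e^{ik\cdot(x-t\omega)} .
$$
Thus a short wave modulated in time is constant along slightly tilted rays, and its pairing with $F'(u)$ is known. By \eqref{lim1}, we obtain the ray integrals of $e^{i\lambda t}F''(u)$, that is, the Fourier transform of $F''(u)$ along each ray.

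\begin{proof}[Proof of Theorem \ref{th:jets}]
Every point of $\Lambda(O)$ has a neighborhood $D$ of the form \eqref{D}, and it is enough to work on $D$. For a point of $O$ we can arrange that $D\subset O$. Then Corollary \ref{cor:flux}, with $\omega=\omega_0$ and $a_k=a\in C_c^\infty(D)$, recovers $F'(u)$ on $D$, because $\kappa_{\omega_0}>0$ there. We turn to a general $D$.

\smallskip
\emph{Step 1: ray integrals.}
Choose a real $\chi\in C_c^\infty((t_1,t_4))$ equal to $1$ on $[t_2,t_3]$, and put $A_\xi=A_\xi^+A_\xi^-$. For $\xi\in\Gamma$ and complex $\phi\in C_c^\infty(B')$, define
$$
\mathcal R_\xi(H,\phi)=\la H,\chi A_\xi\,\phi(y_\xi)\ra .
$$
Take $\omega=\xi/|\xi|$ and $a_k=\chi A_k^-\phi(y_k)$. This family is admissible. By \eqref{coords},
$$
\Tr_k^-a_k=\chi'A_k^-\phi(y_k),
$$
and this function is supported in $O$. Corollary \ref{cor:flux} shows that
\begin{equation}\label{raydata}
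\mathcal R_\xi(F'(u),\phi)\ \text{ is recoverable for all }\xi\in\Gamma,\ \phi\in C_c^\infty(B').
\end{equation}

\smallskip
\emph{Step 2: tilted rays.}
From now on $\omega=\omega_0$, and we omit the subscript $\omega_0$. Fix $\lambda\geq0$ and $\phi\in C_c^\infty(B')$. For $k\in K_n(\omega_0)$ with $n$ large, put
\begin{equation}\label{bk}
\xi_k=k+\sqrt{\lambda|k|}\,\nu,\qquad
b_k=\chi A_{\xi_k}\phi(y_{\xi_k})\exp\big(i(k\cdot y_{\xi_k}-\varphi_k)\big).
\end{equation}
Expand $\varphi_k$ by Taylor's formula around $\xi_k$ and use Euler's identity $\varphi_\xi=\xi\cdot y_\xi$. The third derivatives of $\varphi$ in $\xi$ are homogeneous of degree $-2$, so
$$
k\cdot y_{\xi_k}-\varphi_k=-\frac{\lambda|k|}2(\nu\cdot\partial_\xi)^2\varphi_\xi\big|_{\xi=\xi_k}+O(|k|^{-1/2}),
$$
with the same bound for each derivative of the error in $(t,x)$. Since $\xi_k/|k|\to\omega_0$, the right side converges to $\lambda\vartheta$ in $C^\infty$. Therefore $(b_k)$ is admissible with limit
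\begin{equation}\label{b}
b=\chi A\,\phi(y)e^{i\lambda\vartheta}.
\end{equation}
On the other hand, for every distribution $H$ we have the exact identity
\begin{equation}\label{exact}
\la H,b_ke^{i\varphi_k}\ra=\mathcal R_{\xi_k}(H,\phi_k),\qquad \phi_k(y)=e^{ik\cdot y}\phi(y).
\end{equation}
By \eqref{raydata}, the statistics $S_n(F'(u))$ formed with $(b_k)$ are recoverable. By \eqref{lim1} with $G=F'$, so is their limit $\la F''(u),\kappa b\ra$. Complex conjugation extends this conclusion to the functions \eqref{b} with $\lambda<0$.

\smallskip
\emph{Step 3: inversion.}
By \eqref{coords}, $(\vartheta,y)$ are global coordinates on the tube of direction $\omega_0$. For $f\in C_c^\infty(D)$ we can therefore write $f=A\tilde f(\vartheta,y)$ on the whole tube, with $\tilde f\in C_c^\infty(\R\times B')$. Expand $\tilde f$ in a Fourier series in its first variable, on an interval whose interior contains the closure of the range of $\vartheta$. Since $\chi f=f$, we obtain
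\begin{equation}\label{series}
f=\sum_{j\in\Z}\chi A\,\phi^j(y)e^{i\lambda_j\vartheta},
\end{equation}
with real $\lambda_j$, with all $\phi^j$ supported in one compact subset of $B'$, and with convergence in $C^\infty$. So $\la F''(u),\kappa f\ra$ is recoverable. As $\kappa>0$ on $D$, the field $F''(u)$ is recoverable on $D$.

Finally, suppose that $F^{(j)}(u)$ is recoverable on $D$. Then \eqref{lim1}, with $G=F^{(j)}$ and $a_k=a\in C_c^\infty(D)$, recovers $F^{(j+1)}(u)$ on $D$. None of the operations in this proof depends on $F$.
\end{proof}

\begin{theorem}\label{th:state}
Let $d\geq2$ and let $O\subset Q$ be open.
\begin{enumerate}
\item If $F=F(u)$ is known, real analytic and not affine, then $u$ and $\dot W$ are recoverable from $O$ on $\widehat O$.
\item Let $F=\sum_{j=0}^p\theta_j(t,x)u^j$, where $p\geq3$ is known, the smooth coefficients are unknown, $\theta_p$ has no zeros and $\theta_{p-1}=0$. Then $u$, $\theta_1,\dots,\theta_p$ and $\dot W-\theta_0$ are recoverable from $O$ on $\widehat O$.
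\end{enumerate}
\end{theorem}

\begin{remark}
Some normalization of $\theta_{p-1}$ is necessary in part (2). If $w\in C_c^\infty(Q\setminus\overline O)$, then $u+w$ gives the same observations and solves \eqref{eq} with the nonlinearity $F(t,x,\cdot-w)-Pw$. This change replaces $\theta_{p-1}$ with $\theta_{p-1}-p\theta_pw$. The same gauge appears in deterministic inverse source problems \cite{LiLin}. The coefficient $\theta_0$ is omitted from the conclusion because it is a Cameron--Martin shift of the noise.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:state}]
We first show that $u$ is recoverable on each set $D$ of the form \eqref{D}. There are three cases.

\smallskip
\emph{Polynomials of degree $p\geq3$.}
In both the regular and the singular case,
$$
F^{(p)}(u)=p!\,\theta_p,\qquad F^{(p-1)}(u)=p!\,\theta_pu+(p-1)!\,\theta_{p-1}.
$$
Both fields are recoverable by Theorem \ref{th:jets}. In either part of the theorem $\theta_{p-1}$ is known and $\theta_p$ has no zeros, so we can solve for $u$.

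\smallskip
\emph{Analytic functions that are not polynomials.}
This occurs only in the regular case, so $u$ is continuous and the sequence $(F^{(j)}(u(t,x)))_{j\geq2}$ is recoverable at every point of $D$. By analyticity, two real numbers give the same sequence exactly when their difference belongs to the group $\mathcal P$ of periods of $F''$. This group is discrete, because $F''$ is not constant. The induced continuous injection of the $\sigma$-compact space $\R/\mathcal P$ into the space of sequences has a Borel inverse on its image. Hence $u(t,x)$ is recoverable modulo $\mathcal P$.

If $\mathcal P\neq\{0\}$, join $(t,x)$ to a point of $D\cap O$ by a path in $D$. On a sufficiently fine partition of the path, each increment of $u$ is the smallest representative of its class modulo $\mathcal P$. Adding these representatives to the observed value and refining the partition recovers $u(t,x)$.

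\smallskip
\emph{Polynomials of degree two.}
Now $F'(u)=2\theta_2u+\theta_1$ with known constants and $\theta_2\neq0$. By \eqref{raydata} and \eqref{exact}, the variables $\la u,b_ke^{i\varphi_k}\ra$ are recoverable for the family \eqref{bk}.

Let $\mathcal I_\xi g$ be the solution of $\Tr_\xi^-a=g$ in the tube with $a=0$ at $t=t_0$. Choose a real $\tilde\chi\in C_c^\infty((t_1,t_4))$ equal to $1$ on the support of $\chi$. For large $|k|$ the support of $b_k$ lies in $\{y_k\in B'\}$. The family $a_k=\tilde\chi\,\mathcal I_kb_k$ is then admissible with limit $\tilde\chi\,\mathcal Ib$, and
$$
\Tr_k^-a_k=b_k+\tilde\chi'\,\mathcal I_kb_k .
$$
The last term is supported in $O$. By Corollary \ref{cor:flux}, the variable $\la F'(u),\kappa\tilde\chi\,\mathcal Ib\ra$ is recoverable for each function \eqref{b}. By conjugation and \eqref{series}, it is recoverable for every $b\in C_c^\infty(D)$. Take $b=\Tr^-f$ with $f\in C_c^\infty(D)$. Then $\tilde\chi\,\mathcal Ib=f$, so $F'(u)$, and with it $u$, is recoverable on $D$.

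\smallskip
Thus $u$ is recoverable on $\Lambda(O)$ and, by transitivity, on $\widehat O$. In part (1), $\dot W=Pu+F(u)$ is a local function of $u$. In part (2), apply Theorem \ref{th:jets} with $\widehat O$ in place of $O$. It recovers on $\widehat O$ the fields
$$
F^{(j)}(u)=j!\,\theta_j+\sum_{l>j}\frac{l!}{(l-j)!}\,\theta_lu^{l-j},\qquad 1\leq j\leq p .
$$
The powers of $u$ are local functions of $u$. We therefore obtain $\theta_p,\dots,\theta_1$ in turn, and then $\dot W-\theta_0=Pu+\sum_{j\geq1}\theta_ju^j$.
\end{proof}

\section{Equations without Exact Recovery}\label{sec:neg}

To compare the results with \eqref{order}, we also consider the operators
$$
P_q=\partial_t^2+(1-\Delta)^{q/2}\partial_t+1-\Delta,\qquad q>0 .
$$
For a potential added to $P_q$, condition \eqref{order} reads $d\geq2+q$.

\begin{theorem}\label{th:neg}
Assume one of the following:
\begin{enumerate}
\item $u$ solves \eqref{eq} with $F(u)=\theta_1u+\theta_0$, where $\theta_0,\theta_1\in\R$;
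\item $u$ solves \eqref{eq} and $d=1$;
\item $d<2+q$, $F$ is smooth, and $u$ is an adapted mild solution of $P_qu+F(u)=\dot W$ with zero initial data, continuous on $[0,\tau)\times M$.
\end{enumerate}
Let $O\subset Q$ be open, and let a real $f\in C_c^\infty(Q)$ be nonzero somewhere outside $\overline O$. Then, for every measurable function $\Theta$,
$$
\Prob\big(\tau>T,\ \la u,f\ra=\Theta(u|_O)\big)=0 .
$$
\end{theorem}

\begin{proof}
We first write the equation as $Pu=\dot W+g$, with $g$ adapted and
\begin{equation}\label{CM}
\int_0^T\|g\|_\alpha^2\,dt<\infty\quad\text{almost surely on }\{\tau>T\}.
\end{equation}
In case (1), absorb $\theta_1$ into $m$ and take $g=-\theta_0$. In case (2), take $g=-F(u)$ and use \eqref{Greg}, noting that $\alpha=s-1/2$.

In case (3), take $P=P_q$ and $g=-F(u)$. Let $\lambda_k$ be the eigenvalues of $1-\Delta$, and let $\mathfrak f_k$ solve
$$
\ddot{\mathfrak f}_k+\lambda_k^{q/2}\dot{\mathfrak f}_k+\lambda_k\mathfrak f_k=0,\qquad \mathfrak f_k(0)=0,\quad \dot{\mathfrak f}_k(0)=1 .
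$$
Then $|\mathfrak f_k|\leq\lambda_k^{-1/2}$, so $\G$ gains one derivative. Also, by Weyl's law,
$$
\E\|(\G\dot W)(t)\|_\alpha^2\leq\sum_k\int_0^\infty\mathfrak f_k^2\,dt'=\frac12\sum_k\lambda_k^{-1-q/2}\leq C\sum_kk^{-(2+q)/d}<\infty .
$$
If $F(u)\in L_2((0,T);H^r)$ with $r\geq0$, it follows that $u$ belongs to $L_2((0,T);H^{\min(r+1,\alpha)})$. By \eqref{moser}, so does $F(u)$. Starting from $r=0$, we reach \eqref{CM} in finitely many steps.

In all three cases $u=u^0+\G(\dot W+g)$, where $u^0$ is an $\mathcal F_0$-measurable solution of the homogeneous equation. For $R>0$, let $g_R(t)=g(t)$ if $t<\tau$ and $\int_0^t\|g\|_\alpha^2\,dt'<R$, and let $g_R(t)=0$ otherwise. Put $\tilde u=u^0+\G(\dot W+g_R)$. By Girsanov's theorem, the law of $\tilde u$ on $Q$ is equivalent to the law $\mu$ of $u^0+\G\dot W$.

Choose $w\in C_c^\infty(Q\setminus\overline O)$ with $\la w,f\ra=1$. Since $w=\G Pw$, the Cameron--Martin theorem shows that translations by real multiples of $w$ preserve the null sets of $\mu$. The corresponding translates of the set
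$$
\{H:\ \la H,f\ra=\Theta(H|_O)\}
$$
are pairwise disjoint, and there are uncountably many of them. So this set is $\mu$-null. Finally, $u=\tilde u$ on the event $\{\tau>T,\ \int_0^T\|g\|_\alpha^2\,dt<R\}$. Let $R\to\infty$ and use \eqref{CM}.
\end{proof}

Theorem \ref{th:main} now follows from Proposition \ref{prop:hull} and Theorems \ref{th:state} and \ref{th:neg}.

As examples, take space-time white noise on a flat torus, with the solution observed on a small ball for a time $T>2T_0$. The table shows whether the hidden part of the solution is recoverable for $T_0<t<T-T_0$. The cube is Wick-ordered in the two entries marked ``yes''.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l c c}
\hline
Equation & $d=1$ & $d=2$\\
\hline\hline
$u_{tt}+(1-\Delta)u=\dot W$ & no & no\\
$u_{tt}+(1-\Delta)u+u^3=\dot W$ & no & yes\\
$u_{tt}+u_t+(1-\Delta)u+u^3=\dot W$ & no & yes\\
$u_{tt}+(1-\Delta)^{q/2}u_t+(1-\Delta)u+u^3=\dot W,\ q>0$ & no & no\\
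\hline
\end{tabular}
\end{center}

\smallskip
The reconstruction uses arbitrarily high frequencies of an error-free record, and no stability with respect to measurement error is claimed. We have also not decided whether $\widehat O$ is the largest set on which $u$ is recoverable, or whether conjugate points are a real obstruction.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

The two estimates below are of a standard type. We prove them in the form used above. For the basic properties of Wick products, see Janson \cite[Chapter 3]{Jan}.

\begin{lemma}[Wick products]\label{lem:wick}
Let $X_1,\dots,X_j$ be jointly Gaussian centered random smooth functions on $M$, possibly complex, such that
$$
\E|(X_i,f)|^2\leq c_i^2\|f\|^2_{-d/2+\sigma_i}\quad\text{for all smooth }f .
$$
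If $\sigma_i>0$ and $\sigma_1+\dots+\sigma_j<\sigma\leq d/2$, then
$$
\E\big\|\wick{X_1\cdots X_j}\big\|^2_{-\sigma}\leq Cc_1^2\cdots c_j^2,
$$
where $C$ depends only on $M$ and the exponents. By mollification and multilinearity, the product and the bound extend to random distributions satisfying the same hypothesis.
\end{lemma}

\begin{proof}
Multiplication by a smooth cutoff preserves the hypothesis up to a constant. Using charts, we may therefore assume that $M$ is the standard torus. Let $X_1',\dots,X_j'$ be independent, with $X_i'$ distributed as $X_i$. Symmetrization does not increase the norm of a tensor, so
\begin{equation}\label{decouple}
\E\big|(\wick{X_1\cdots X_j},f)\big|^2\leq j!\,\E|(X_1'\cdots X_j',f)|^2 .
\end{equation}
Put $\Sigma_i=\sigma_1+\dots+\sigma_i$ and $[l]=1+|l|$. We claim that
$$
\E|(X_1'\cdots X_i',f)|^2\leq Cc_1^2\cdots c_i^2\,\|f\|^2_{-d/2+\Sigma_i}.
$$
For $i=1$ this is the hypothesis. For the induction step, condition on $X_i'$ and apply the claim for $i-1$ to the function $X_i'f$. It remains to note that
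\begin{align*}
\E\|X_i'f\|^2_{-d/2+\Sigma_{i-1}}
&\leq Cc_i^2\sum_{k,l\in\Z^d}[l]^{-d+2\Sigma_{i-1}}[k-l]^{-d+2\sigma_i}|\hat f(k)|^2\\
&\leq Cc_i^2\sum_{k\in\Z^d}[k]^{-d+2\Sigma_i}|\hat f(k)|^2 .
\end{align*}
The sum over $l$ is estimated using $\Sigma_{i-1}>0$, $\sigma_i>0$ and $2\Sigma_i<d$. Now apply \eqref{decouple} and the claim to each Fourier exponential, and use $\sum_k[k]^{-2\sigma-d+2\Sigma_j}<\infty$.
\end{proof}

\begin{lemma}[Almost orthogonality]\label{lem:orth}
Let $\varphi$ be as in Lemma \ref{lem:phase}. Let $a_k$, $k\in\Gamma\cap\Z^d$, be smooth functions on $I\times M$ supported in one compact subset of $\Nb$, with each derivative bounded uniformly in $k$. For every real $r$ and either choice of sign, uniformly in $t\in I$,
\begin{align}
\Big\|\sum_kc_ka_ke^{\pm i\varphi_k}\Big\|_r^2&\leq C_r\sum_k|k|^{2r}|c_k|^2,\label{synth}\\
\sum_k|k|^{2r}\big|(f,a_ke^{\pm i\varphi_k})\big|^2&\leq C_r\|f\|_r^2 .\label{anal}
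\end{align}
\end{lemma}

\begin{proof}
By conjugation it is enough to treat the plus sign. For $k\neq l$, the function $(\varphi_k-\varphi_l)/|k-l|$ has uniformly bounded derivatives, because $\Gamma$ is convex and $\partial_\xi\varphi$ is homogeneous of degree zero. Its gradient is bounded below by \eqref{eik}. Repeated integration by parts gives
$$
\Big|\int_Ma_k\overline{a_l}\,e^{i(\varphi_k-\varphi_l)}dx\Big|\leq C(1+|k-l|)^{-d-1},
$$
and Schur's test proves \eqref{synth} for $r=0$.

Differentiating $a_ke^{i\varphi_k}$ produces a factor $|k|$ and a new family of amplitudes satisfying the same assumptions. This gives \eqref{synth} for positive integers $r$. With the unit vector field $V_k=\nabla\varphi_k/|k|$, we have
$$
a_ke^{i\varphi_k}=\frac1{i|k|}\Big(\operatorname{div}\big(a_kV_ke^{i\varphi_k}\big)-\operatorname{div}(a_kV_k)\,e^{i\varphi_k}\Big).
$$
So \eqref{synth} for an index $r$ and all such families implies \eqref{synth} for $r-1$. Interpolation gives all real $r$. Inequality \eqref{anal} is the dual of \eqref{synth} with index $-r$.
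\end{proof}

\end{document}
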